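\documentclass[11pt,a4paper]{article}
\usepackage[margin=27mm]{geometry}
\usepackage{amsmath,amssymb,amsthm,bm}
\numberwithin{equation}{section}
\newtheorem{THM}{Theorem}[section]
\newtheorem{LEM}{Lemma}[section]
\newtheorem{COR}{Corollary}[section]
\newtheorem{ASS}{Assumption}[section]
\theoremstyle{definition}
\newtheorem{REM}{Remark}[section]
\newcommand{\bA}{\bm A}\newcommand{\bB}{\bm B}\newcommand{\bG}{\bm G}
\newcommand{\bH}{\bm H}\newcommand{\bV}{\bm V}\newcommand{\bP}{\bm P}
\newcommand{\bI}{\bm I}\newcommand{\bD}{\bm\Delta}
\newcommand{\be}{\bm e}\newcommand{\bg}{\bm g}\newcommand{\bu}{\bm u}
\newcommand{\bx}{\bm x}\newcommand{\by}{\bm y}\newcommand{\bq}{\bm q}
\newcommand{\bpi}{\bm\pi}\newcommand{\bmu}{\bm\mu}\newcommand{\btau}{\bm\tau}
\newcommand{\hA}{\widehat{\bm A}}\newcommand{\hB}{\widehat{\bm B}}
\newcommand{\ol}{\overline}\newcommand{\ool}[1]{\overline{\overline{#1}}}
\newcommand{\ep}{\varepsilon}\newcommand{\PP}{\mathbb P}

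\title{Level-uniform formulas for the relative error of the
level-increment-truncation approximation of M/G/1-type Markov chains
with an aperiodic $G$-matrix}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
This paper studies the relative error of the level-increment (LI) truncation
approximation of an M/G/1-type Markov chain at levels that may grow with the
truncation parameter $N$. The chain is assumed to satisfy the standard stability
condition and to have an aperiodic $G$-matrix. With no further condition on the
increments, we prove a first-order formula for the relative error. We also
determine, up to constant factors and capped at one, the largest relative error
over levels $0,\dots,k$ for every $k\ge N+L$, where $L$ is a constant. Under the
light-tail assumption of Ouchi and Masuyama, their fixed-level geometric
convergence formula is shown to hold uniformly up to level $\alpha N$ for every
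$\alpha$ below an explicit threshold, which is sharp under a nondegeneracy
condition. If a Cram\'er root also exists, one asymptotic formula gives the ratio
of the approximate to the exact probability at all states simultaneously.
\end{abstract}

\section{Introduction}\label{sec:intro}

This paper asks at which levels the usual approximation to the stationary
distribution of an M/G/1-type Markov chain has a small \emph{relative} error. The
question matters when small probabilities, such as those of long queues, are to be
computed.

Let $\mathbb L_0=\{0\}\times\{1,\dots,M_0\}$ and
$\mathbb L_k=\{k\}\times\{1,\dots,M_1\}$ for $k\ge1$. The two coordinates of a
state are its level and its phase. An M/G/1-type Markov chain \cite{Neuts} on
$\mathbb S=\bigcup_{k\ge0}\mathbb L_k$ has the transition matrix
\[
\bP=\begin{pmatrix}
\bB_0&\bB_1&\bB_2&\bB_3&\cdots\\
\bB_{-1}&\bA_0&\bA_1&\bA_2&\cdots\\
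\bm O&\bA_{-1}&\bA_0&\bA_1&\cdots\\
\bm O&\bm O&\bA_{-1}&\bA_0&\cdots\\
\vdots&\vdots&\vdots&\vdots&\ddots
\end{pmatrix}.
\]
We write $\be$ for a column of ones and impose the standard stability condition.

\begin{ASS}\label{as:basic}
Both $\bP$ and $\bA:=\sum_{n\ge-1}\bA_n$ are irreducible and stochastic,
$\sum_{n\ge1}n\bB_n\be$ is finite, and
$\sigma:=\bm\varpi\sum_{n\ge-1}n\bA_n\be<0$, where $\bm\varpi$ is the stationary
distribution of $\bA$.
\end{ASS}

The chain then has a unique stationary distribution
$\bpi=(\bpi_0,\bpi_1,\dots)$, which is positive
\cite[Chapter XI, Proposition 3.1]{Asm}. The $G$-matrix $\bG$ records the phase
at the first passage one level down, away from the boundary. It is stochastic and
has a unique stationary distribution $\bg$ \cite[Proposition 2.1]{Kim}.

To compute $\bpi$ by Ramaswami's recursion \cite{Ram}, one shortens to $N$ every
level increment larger than $N$, leaving the phase transition unchanged. Put
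$\ol\bA_n=\sum_{l>n}\bA_l$ and $\ool\bA_n=\sum_{l>n}\ol\bA_l$. The new blocks are
\[
\bA^{(N)}_n=\bA_n\ \ (n<N),\qquad \bA^{(N)}_N=\ol\bA_{N-1},\qquad
\bA^{(N)}_n=\bm O\ \ (n>N),
\]
and $\ol\bB_n$, $\ool\bB_n$, $\bB_n^{(N)}$ are defined likewise. The resulting
matrix $\bP^{(N)}$ has a stationary distribution $\bpi^{(N)}$
\cite[Proposition 3.1]{OM1}, called the \emph{level-increment (LI) truncation
approximation} to $\bpi$.

The closest earlier result is due to Ouchi and Masuyama \cite[Theorem 2.1]{OM2}.
For aperiodic $\bG$ and increment tails of order $r^{-n}f(n)$
(Assumptions~\ref{as:aper} and \ref{as:light} below), they proved that, for each
fixed $k$,
\begin{equation}\label{eq:OM}
\lim_{N\to\infty}\frac{\bpi^{(N)}_k-\bpi_k}{r^{-N}f(N)}=c_*\bpi_k,
\qquad c_*:=\frac{r(\bpi_0\bm c_B+\ol\bpi_0\bm c_A)}{-\sigma}>0,
\end{equation}
where $\ol\bpi_0=\sum_{\ell\ge1}\bpi_\ell$. For long-tailed increments they
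obtained a fixed-level formula in \cite{OM1} and studied the total-variation
error in \cite{OM3}. According to \eqref{eq:OM}, all fixed levels have
asymptotically the same relative error. This cannot persist over all levels,
because the entries of $\bpi^{(N)}-\bpi$ sum to zero. A total-variation estimate
does not settle the matter, since it says nothing about probabilities smaller
than the error itself.

The contribution of this paper is to remove the restriction to fixed levels.
Under Assumption~\ref{as:basic} and the aperiodicity of $\bG$, we prove the
following.
\begin{itemize}
\item With no further tail assumption, Theorem~\ref{th:main} gives a first-order
formula with a relative remainder bound, and a matching lower bound for the error.
For any sequence with $|k_N-N|\to\infty$, the formula is valid on levels
$0,\dots,k_N$ whenever the relative error there tends to zero at all
(Corollary~\ref{cor:iff}).
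\item Under the assumptions of \cite{OM2}, \eqref{eq:OM} holds in the relative
sense uniformly over $k\le\alpha N$ for every $\alpha$ below an explicit
$\alpha_*$. Under a nondegeneracy condition it fails for $\alpha>\alpha_*$
(Corollary~\ref{cor:range}).
\item If in addition there is a Cram\'er root $\theta\in(1,r)$,
Theorem~\ref{th:cramer} determines $\pi^{(N)}_{k,i}/\pi_{k,i}$ up to a factor
$1+O((\theta/r)^Nf(N))$, uniformly over all states.
\end{itemize}
Corollary~\ref{cor:horizon} shows that, within the assumptions of \cite{OM2}, the
number of accurately computed levels can be exponential, polynomial or linear
in~$N$.

Related questions have been studied for other models. Entrywise perturbation
bounds for finite chains are given in \cite{OC,TVW}. Scalar random walks with
truncated heavy-tailed increments are treated in \cite{AP,JZ}. Exponential factors
like the one in Theorem~\ref{th:cramer} are familiar from perturbed renewal
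equations \cite{GS}. As for methods, our starting point is a variant of the
difference formula of \cite[Lemma 4.2]{OM1}, which covers $k\le N$, and the proof
of Theorem~\ref{th:cramer} makes the dominant-pole analysis of \cite{Kim} uniform
in $N$.

Section~\ref{sec:main} states the results, and Section~\ref{sec:conc} discusses
their use and their limits. The longer proofs are in the appendices.

\section{Main results}\label{sec:main}

Section~\ref{sec:def} sets up the notation and assumptions.
Section~\ref{sec:thm} gives the two theorems and their consequences.

\subsection{Basic definitions and assumptions}\label{sec:def}

For a matrix or a row vector, $\|\cdot\|$ is the largest absolute row sum. The
letters $C$ and $c$ denote positive constants that may change from line to line.
These constants, and those implied by $O(\cdot)$ and $\asymp$, depend on the model
but not on $N$ or on any level variable. We put
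\[
p_k=\bpi_k\be,\qquad a_n=\|\ol\bA_n\|,\qquad b_n=\|\ol\bB_n\|,\qquad
\gamma_n=\|\bG^n-\be\bg\|.
\]

\begin{ASS}\label{as:aper}
The recurrent class of $\bG$ is aperiodic, that is, $\bG^n\to\be\bg$.
\end{ASS}

Under this assumption $\gamma_n^{1/n}\to\gamma<1$, where $\gamma$ is the spectral
radius of $\bG-\be\bg$. The sequence $\gamma_n$ is nonincreasing and
$\gamma_{m+n}\le\gamma_m\gamma_n$. Hence $\sum_{n\ge m}\gamma_n\le C\gamma_m$.

Let $(S_t,J_t)_{t\ge0}$ be the Markov additive process (MAdP) with kernel
$\{\bA_n\}$ and $S_0=0$, and let $\PP_i$ be its law given $J_0=i$. For
$m\in\mathbb Z$, let $H(m)_{ij}$ be the expected number of visits to $(m,j)$ under
$\PP_i$. Let $V(m)_{ij}$ count only the visits before level $-1$ is hit, so that
$\bV(m)=\bm O$ for $m<0$. Put
\[
\bD(m)=\bH(m)-\bH(m+1),\qquad v_m=\|\bV(m)\|,\qquad
w_m=\begin{cases}v_m,&m\ge0,\\ \gamma_{-m-1},&m<0.\end{cases}
\]

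Our first-order approximation to $\bpi_k^{(N)}-\bpi_k$ is $\ep_N\bpi_k-\btau_k$,
where
\begin{align}
\bq_m&=\bpi_0\ol\bB_{m-1}+\sum_{\ell=1}^{m-N-1}\bpi_\ell\ol\bA_{m-\ell-1}
\quad(m>N),\qquad \btau_k=\sum_{m>N}\bq_m\bD(k-m),\label{eq:q}\\
\ep_N&=\frac1{-\sigma}\sum_{m>N}\bq_m\be
=\frac{\bpi_0\ool\bB_{N-1}\be+\ol\bpi_0\ool\bA_{N-1}\be}{-\sigma}.\label{eq:eps}
\end{align}
The term $\btau_k$ accounts for the change in the visits to level $k$ when jumps
are shortened, and $\ep_N\bpi_k$ for renormalization. Note that $\ep_N\to0$. We
measure the size of these terms by
\begin{gather*}
Q_m=p_0b_{m-1}+\sum_{s=N+1}^{m-1}p_{m-s}a_{s-1}\quad(m>N),\\
\lambda_N(k)=\frac1{p_k}\sum_{m>N}Q_mw_{k-m},\qquad
\Lambda_N(k)=\ep_N+\max_{0\le j\le k}\lambda_N(j).
\end{gather*}
The dependence of $\bq_m$, $\btau_k$ and $Q_m$ on $N$ is suppressed. None of these
quantities involves $\bpi^{(N)}$. The errors to be estimated are
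\[
E_N(k)=\max_{0\le j\le k}\frac{\|\bpi_j^{(N)}-\bpi_j\|}{p_j},\qquad
R_N(k)=\frac{\|\bpi_k^{(N)}-\bpi_k-(\ep_N\bpi_k-\btau_k)\|}{p_k}.
\]

The next assumption is the light-tail condition of \cite{OM2}.
Theorem~\ref{th:main} and Corollary~\ref{cor:iff} do not use it.

\begin{ASS}\label{as:light}
There are $r>1$ and a positive function $f$ with $f(n+1)/f(n)\to1$ such that
$\ool\bA_n\be/(r^{-n}f(n))\to\bm c_A$ and $\ool\bB_n\be/(r^{-n}f(n))\to\bm c_B$,
where the limits are finite and not both zero.
\end{ASS}

Since $\ol\bA_n=\ool\bA_{n-1}-\ool\bA_n$, and likewise for $\ol\bB_n$, this
assumption gives
\begin{equation}\label{eq:orders}
\frac{\ep_N}{r^{-N}f(N)}\to c_*,\quad
\frac{\ol\bA_N\be}{r^{-N}f(N)}\to(r-1)\bm c_A,\quad
\frac{\ol\bB_N\be}{r^{-N}f(N)}\to(r-1)\bm c_B.
\end{equation}
Let $\hA(z)=\sum_{n\ge-1}z^n\bA_n$, $\hB(z)=\sum_{n\ge1}z^n\bB_n$ and
$\widehat\bpi(z)=\sum_{k\ge1}z^k\bpi_k$. For real $z>0$ with $\hA(z)$ finite, let
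$\chi(z)$ be the Perron eigenvalue of $\hA(z)$. The function $\log\chi(e^s)$ is
convex \cite{King}, $\chi(1)=1$, and $\chi'(1)=\sigma<0$. Thus either $\chi<1$ on
$(1,r)$, or $\chi(\theta)=1$ for exactly one $\theta\in(1,r)$. We call the latter
the \emph{Cram\'er case}. In that case $\bmu$ and $\bu$ denote the left and right
Perron vectors of $\hA(\theta)$ with $\bmu\be=\bmu\bu=1$, and
\[
\kappa:=\theta\chi'(\theta)=\sum_{n\ge-1}n\theta^n\bmu\bA_n\bu>0.
\]

\begin{REM}\label{rem:cramer}
If an entry of $\hA(z)$ diverges as $z\uparrow r$, then so does $\chi(z)$, because
$\bA$ is irreducible. Hence $\hA(r)$ is finite outside the Cram\'er case. By
\eqref{eq:orders}, the Cram\'er case therefore holds whenever $\bm c_A\ne\bm0$ and
$\sum_nf(n)=\infty$. The examples of $f$ listed in \cite{OM2} all have a divergent
sum.
\end{REM}

\subsection{The main theorems and their corollaries}\label{sec:thm}

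We begin with the general result.

\begin{THM}\label{th:main}
Under Assumptions~\ref{as:basic} and \ref{as:aper}, there are constants $C$, $L$
and $N_0$ such that, for all $N\ge N_0$ and $k\ge0$, we have
$\|\btau_k\|\le C\lambda_N(k)p_k$ and the following.
\begin{enumerate}
\item[(i)] If $\Lambda_N(k)\le1/C$, then
\[
E_N(k)\le C\Lambda_N(k),\qquad R_N(k)\le C\{\Lambda_N(k)^2+\ep_N\gamma_{N-1}\}.
\]
\item[(ii)] If $k\le N$, then
\[
\lambda_N(k)\le C\gamma_{N-k}\min\{1,\ep_N/p_k\},\qquad
R_N(k)\le C\ep_N(\ep_N+\gamma_{N-1}+\gamma_{N-k}).
\]
\item[(iii)] If $k\ge N+L$, then $E_N(k)\ge C^{-1}\min\{1,\Lambda_N(k)\}$.
\end{enumerate}
\end{THM}

\begin{proof}
This is proved in Appendix~\ref{app:A}.
\end{proof}

For fixed $k$, part (ii) and \eqref{eq:orders} give \eqref{eq:OM}. The first
corollary says that the first-order formula lasts as long as the approximation
itself is accurate.

\begin{COR}\label{cor:iff}
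Let Assumptions~\ref{as:basic} and \ref{as:aper} hold, and let $|k_N-N|\to\infty$.
Then $E_N(k_N)\to0$ if and only if $\Lambda_N(k_N)\to0$, and in that case
\[
\max_{0\le k\le k_N}R_N(k)=o(E_N(k_N)).
\]
Both conditions hold if $N-k_N\to\infty$.
\end{COR}

\begin{proof}
Passing to subsequences, we may treat the two signs of $k_N-N$ separately. If
$k_N-N\to\infty$, the claims follow from (i) and (iii), since
$\ep_N\le\Lambda_N(k_N)$. If $N-k_N\to\infty$, then (ii) gives
$\Lambda_N(k_N)\to0$ and $\max_{k\le k_N}R_N(k)=o(\ep_N)$. Moreover,
$E_N(k_N)\to0$ by (i), and $E_N(k_N)\ge E_N(0)=(1+o(1))\ep_N$ by (ii).
\end{proof}

The second corollary locates the end of the range of \eqref{eq:OM}. Let
$\omega=\theta$ in the Cram\'er case and $\omega=r$ otherwise, and put
\[
\alpha_*=\frac{\log(1/\gamma)}{\log(1/\gamma)+\log\omega}
\qquad(\alpha_*=1\text{ if }\gamma=0).
\]

\begin{COR}\label{cor:range}
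Let Assumptions~\ref{as:basic}, \ref{as:aper} and \ref{as:light} hold.
\begin{enumerate}
\item[(a)] For $0<\alpha<\alpha_*$,
\begin{equation}\label{eq:uniform}
\max_{0\le k\le\alpha N}\frac1{p_k}
\left\|\frac{\bpi_k^{(N)}-\bpi_k}{r^{-N}f(N)}-c_*\bpi_k\right\|\to0.
\end{equation}
\item[(b)] Suppose also that $\gamma>0$, that $\bA_n/(r^{-n}f(n))\to\bm C_A$ and
$\bB_n/(r^{-n}f(n))\to\bm C_B$, and that
$(\bpi_0\bm C_B+\widehat\bpi(\zeta)\bm C_A)\bu_\zeta\ne0$ for some eigenpair
$\bG\bu_\zeta=\zeta\bu_\zeta$ with $|\zeta|=\gamma$. Then the maximum in
\eqref{eq:uniform} tends to infinity for every $\alpha>\alpha_*$.
\end{enumerate}
\end{COR}

\begin{proof}
It suffices to consider $\alpha<1$. By Theorem~\ref{th:main}(ii),
$R_N(k)=o(\ep_N)$ uniformly over $k\le\alpha N$. We therefore only have to study
$\|\btau_k\|/(\ep_Np_k)$, which is at most $C\gamma_{N-k}/p_k$. We have
$p_k^{1/k}\to1/\omega$ by Lemma~\ref{lem:decay}, and
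$\gamma^{1-\alpha}\omega^\alpha<1$ for $\alpha<\alpha_*$. This proves (a).

For (b), note that $\bH(0)$ is invertible, being the Neumann series of the matrix
of first returns to the initial level. Since $\bH(-m)=\bG^m\bH(0)$ for $m\ge0$,
\eqref{eq:q} gives, for $k\le N$,
\[
\btau_k\bH(0)^{-1}\bu_\zeta=(\zeta-1)\zeta^{N-k}\sum_{j\ge0}\zeta^j
\{\bpi_0\ol\bB_{N+j}+\widehat\bpi(\zeta)\ol\bA_{N+j}\}\bu_\zeta .
\]
By dominated convergence, the sum divided by $r^{-N}f(N)$ tends to
\[
\frac{(\bpi_0\bm C_B+\widehat\bpi(\zeta)\bm C_A)\bu_\zeta}{(r-1)(1-\zeta/r)}\ne0.
\]
Hence $\|\btau_k\|\ge c\,\ep_N\gamma^{N-k}$ for large $N$. Now take
$k=\lfloor\alpha N\rfloor$ and use $\gamma^{1-\alpha}\omega^\alpha>1$.
\end{proof}

\begin{REM}
The conditions of (b) can be met for every stable kernel $\{\bA_n\}$ with
$0<\gamma<1$ and $\hA(z_0)$ finite for some $z_0>1$. Take $r\in(1,z_0)$,
$f\equiv1$, $M_0=1$, $\bB_{-1}=\bA_{-1}\be$, $\bB_0=0$ and
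$\bB_n=(r-1)r^{-n}\bm\beta$ for $n\ge1$, where $\bm\beta$ is a positive
probability vector with $\bm\beta\bu_\zeta\ne0$.
\end{REM}

In the Cram\'er case we can cover all levels, including those where the relative
error is not small. Let $\hA^{(N)}$, $\hB^{(N)}$ and $\chi_N$ be the counterparts
of $\hA$, $\hB$ and $\chi$ for $\bP^{(N)}$.

\begin{THM}\label{th:cramer}
Let Assumptions~\ref{as:basic}, \ref{as:aper} and \ref{as:light} hold, assume the
Cram\'er case, and put $\eta_N=(\theta/r)^Nf(N)$. For large $N$, the equation
$\chi_N(z)=1$ has a unique root $\theta_N>1$. With
$\delta_N=\log(\theta_N/\theta)$,
\begin{equation}\label{eq:all}
\frac{\pi^{(N)}_{k,i}}{\pi_{k,i}}=e^{-\delta_N\max(k-N,0)}\,\{1+O(\eta_N)\}
\qquad\text{uniformly over }(k,i)\in\mathbb S.
\end{equation}
Moreover,
\begin{equation}\label{eq:delta}
\delta_N=\frac{1+O(N\eta_N)}{\kappa}\sum_{n>N}(\theta^n-\theta^N)\bmu\bA_n\bu
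=O(\eta_N),
\end{equation}
and $\delta_N\asymp\eta_N$ if $\bm c_A\ne\bm0$.
\end{THM}

\begin{proof}
This is proved in Appendix~\ref{app:B}.
\end{proof}

The last corollary determines how far beyond level $N$ the approximation stays
accurate.

\begin{COR}\label{cor:horizon}
Let Assumptions~\ref{as:basic}, \ref{as:aper} and \ref{as:light} hold with
$\bm c_A\ne\bm0$, and let $k_N-N\to\infty$.
\begin{enumerate}
\item[(a)] In the Cram\'er case, $E_N(k_N)\to0$ if and only if
$k_N=o((r/\theta)^N/f(N))$.
\end{enumerate}
Outside the Cram\'er case, suppose that $f(n)=n^{-\beta}$ for $n\ge1$. Then
$\beta>1$ and $\chi(r)\le1$ by Remark~\ref{rem:cramer}, and the following hold.
\begin{enumerate}
\item[(b)] If $\chi(r)=1$, then $E_N(k_N)\to0$ if and only if
\[
k_N-N=\begin{cases}o(N^{\beta-1}),&\beta>2,\\ o(N\log N),&\beta=2,\\
o(N),&1<\beta<2.\end{cases}
\]
\item[(c)] If $\chi(r)<1$, then $\liminf_NE_N(N+L)>0$ for some constant $L$.
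\end{enumerate}
\end{COR}

\begin{proof}
In the Cram\'er case, \eqref{eq:all} gives
$E_N(k_N)=1-e^{-(k_N-N)\delta_N}+O(\eta_N)$. Since $\delta_N\asymp\eta_N$ and
$N\eta_N\to0$, part (a) follows. Parts (b) and (c) are proved in
Appendix~\ref{app:C}.
\end{proof}

\section{Concluding remarks}\label{sec:conc}

The results separate two ranges of levels. On the first, the relative error is
asymptotically the constant $\ep_N$ found in \cite{OM2}. Under the conditions of
Corollary~\ref{cor:range}(b), this range ends near $\alpha_*N$, a point fixed by
the second eigenvalue of $\bG$ and the decay rate of $\bpi$. On the second range
the relative error is larger but still tends to zero, and
Corollary~\ref{cor:iff} characterizes its extent.

This affects the choice of $N$. In the setting of
Corollary~\ref{cor:horizon}(a), levels $0,\dots,K$ are computed with a vanishing
relative error as $K\to\infty$ once $N\ge(1+\epsilon)\log K/\log(r/\theta)$ for a
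fixed $\epsilon>0$. In the setting of Corollary~\ref{cor:horizon}(c), one needs
$N>K-L$. Under the assumptions of Theorem~\ref{th:cramer}, multiplying
$\bpi_k^{(N)}$ by $(\theta_N/\theta)^{\max(k-N,0)}$ reduces the relative error to
$O(\eta_N)$ at all states at once.

Some questions remain open. Our constants are not explicit, so the estimates are
not numerical error certificates. Periodic $G$-matrices are not covered. Outside
the Cram\'er case, we have evaluated $\Lambda_N$ beyond level $N$ only for
power-type $f$ with $\bm c_A\ne\bm0$.

\appendix

\section{Proof of Theorem~\ref{th:main}}\label{app:A}

Write $\bx=\bpi^{(N)}$. Since $S_t/t\to\sigma<0$ almost surely, the first passage
time $T_n$ of the MAdP to level $-n$ is finite, and $(J_{T_n})$ is a Markov chain
with transition matrix $\bG$. Splitting the path at these times gives
\begin{equation}\label{eq:HV}
\bH(m)=\sum_{n\ge0}\bG^n\bV(m+n)\quad(m\in\mathbb Z),\qquad
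\bH(-m)=\bG^m\bH(0)\quad(m\ge0).
\end{equation}
These matrices are bounded. Indeed, choose $n$ such that
$\PP_i(S_t<0\text{ for all }t\ge n)\ge1/2$ for all $i$. By the strong Markov
property, the initial level is visited more than $jn$ times with probability at
most $2^{-j}$. So the expected number of visits to any level, given that it is
hit, is at most $h:=2n$. The same $h$ works for the truncated MAdP, whose paths
lie below the original ones.

For $n,k\ge1$, let $\bm F(n;k)$ be the matrix of expected visits to level $k$
before level $0$, starting from level $n$. The same splitting gives
\begin{equation}\label{eq:F}
\bm F(n;k)=\sum_{s=1}^n\bG^{n-s}\bV(k-s)=\bH(k-n)-\bG^n\bH(k).
\end{equation}
Put $\bm W(k)=\sum_{n\ge1}\bB_n\bm F(n;k)$. If $\by$ and $\bm d$ are summable row
vectors with $\by=\by\bP+\bm d$, then
\begin{equation}\label{eq:exc}
\by_k=\by_0\bm W(k)+\sum_{m\ge1}\bm d_m\bm F(m;k),\qquad k\ge1.
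\end{equation}
To see this, iterate the equation on the positive levels; the remainder vanishes
because level $0$ is reached almost surely. In particular
$\bpi_k=\bpi_0\bm W(k)$. The analogous identity holds for $\bx$, with $\bm W(k)$
computed from $\bP^{(N)}$.

\begin{LEM}\label{lem:basic}
\begin{enumerate}
\item[(a)] $\bV(m')\be\le h\bV(m)\be$ for $0\le m\le m'$. Also $p_{k'}\le hp_k$
and $\bx_{k'}\be\le h\bx_k\be$ for $1\le k\le k'$.
\item[(b)] $v_m\le Cp_{m+1}$ for $m\ge0$, and $a_N+b_N\le C\min\{\ep_N,p_k\}$ for
$0\le k\le N$.
\item[(c)] $\|\bD(m)\|\le Cw_m$ for $m\in\mathbb Z$, and $\sum_mw_m<\infty$.
\item[(d)] $\|(\bG^m-\be\bg)\bH(k)\|\le C\gamma_mp_k$ for $k,m\ge0$, and
$\bg\bH(0)\be=1/(-\sigma)$.
\end{enumerate}
\end{LEM}

\begin{proof}
(a) Let $1\le k\le k'$. A path that hits level $k'$ before level $0$ also hits
level $k$ before level $0$, because it descends one level at a time. Hence
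$\bm F(n;k')\be\le h\bm F(n;k)\be$, and the same holds for $\bP^{(N)}$. Now use
$\bV(m)=\bm F(1;m+1)$ and the identities following \eqref{eq:exc}.

(b) By irreducibility, each state $(1,i)$ is visited with positive probability by
an excursion from level $0$ started according to $\bpi_0/p_0$. Thus
$p_{m+1}\ge c\,(\bV(m)\be)_i$ for all $i$. The bound by $\ep_N$ follows from
\eqref{eq:eps}, as $\bpi_0$ and $\ol\bpi_0$ are positive. Balancing the flow
between levels $\le N$ and levels $>N$ gives
\[
p_{N+1}\ge\bpi_{N+1}\bA_{-1}\be\ge\bpi_0\ol\bB_N\be+\bpi_1\ol\bA_N\be
\ge c(a_N+b_N).
\]
Finally $p_{N+1}\le Cp_k$, by (a) for $k\ge1$ and trivially for $k=0$.

(c) For $m<0$ we have $\bD(m)=(\bG^{-m}-\bG^{-m-1})\bH(0)$. For $m\ge0$,
\begin{equation}\label{eq:DV}
\bD(m)=\bV(m)+\sum_{n\ge1}(\bG^n-\bG^{n-1})\bV(m+n).
\end{equation}
The bound follows from $\|\bG^n-\bG^{n-1}\|\le2\gamma_{n-1}$ and (a). Summability
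follows from (b).

(d) By \eqref{eq:HV}, (a) and (b), the norm is at most
$\sum_n\gamma_{m+n}v_{k+n}\le C\gamma_mp_k$. Next,
$\bg\bH(0)\be=\bg\sum_n\bV(n)\be$ is the mean of $T_1$ when $J_0$ has law $\bg$.
By the strong law for Markov renewal processes it equals $\lim_nT_n/n$. This limit
is $1/(-\sigma)$, because $S_{T_n}=-n$.
\end{proof}

For a summable row vector $\by$, define $\bq_m[\by]$, $\btau_k[\by]$ and
$\ep[\by]$ by \eqref{eq:q} and \eqref{eq:eps} with $\by$ in place of $\bpi$. They
are linear in $\by$, and
\begin{equation}\label{eq:qy}
\sum_{m>N}\|\bq_m[\by]\|\le C\ep_N\|\by\|,\qquad
\|\bq_m[\by]\|\le(a_N+b_N)\|\by\|.
\end{equation}
The next lemma is our version of the difference formula. It covers every level,
and its remainder carries the factor $p_k$.

\begin{LEM}\label{lem:key}
For all $N\ge1$ and $k\ge0$,
\[
\bx_k=(1+\ep[\bx])\bpi_k-\btau_k[\bx]+O(\ep_N\gamma_{N-1}p_k).
\]
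\end{LEM}

\begin{proof}
Let $\bm d=\bx(\bP^{(N)}-\bP)$, so that $\bx=\bx\bP+\bm d$. We have
$\bm d_m=\bm0$ for $m<N$, $\bm d\be=0$, and $\|\bm d\|\le2(a_N+b_N)\le C\ep_N$.
For each $n>N$ and $\ell\ge0$, the vector $\bm d$ moves the mass $\bx_\ell\bA_n$
(or $\bx_0\bB_n$ if $\ell=0$) from level $\ell+n$ to level $\ell+N$. Since
\[
\bH(k-\ell-n)-\bH(k-\ell-N)=\sum_{s=N+1}^n\bD(k-\ell-s),
\]
summing over $n$ and $\ell$ gives
\begin{equation}\label{eq:dH}
\sum_m\bm d_m\bH(k-m)=-\btau_k[\bx],\qquad k\ge0.
\end{equation}

The matrix $\bm K=\bB_0+\bm W(1)\bB_{-1}$ governs the chain observed on level $0$.
It is irreducible and stochastic, and $\bpi_0\bm K=\bpi_0$. Insert \eqref{eq:exc}
into $\bx_0=\bx_0\bB_0+\bx_1\bB_{-1}$. Using $\bm F(m;1)=\bG^{m-1}\bV(0)$ and
$\bm d\be=0$, we obtain
\[
\bx_0(\bI-\bm K)=\sum_{m\ge N}\bm d_m(\bG^{m-1}-\be\bg)\bV(0)\bB_{-1}
=O(\ep_N\gamma_{N-1}).
\]
As $\bI-\bm K$ is injective on row vectors with zero sum,
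$\bx_0=t_N\bpi_0+O(\ep_N\gamma_{N-1})$ with $t_N=\bx_0\be/p_0$. Also
$\|\bm W(k)\|\le Cp_k$, because $\bpi_0$ is positive. Hence \eqref{eq:F},
\eqref{eq:exc}, \eqref{eq:dH}, $\bm d\be=0$ and Lemma~\ref{lem:basic}(d) give
\begin{equation}\label{eq:pre}
\bx_k=t_N\bpi_k-\btau_k[\bx]+O(\ep_N\gamma_{N-1}p_k)
\end{equation}
for $k\ge1$. This also holds for $k=0$, since \eqref{eq:dH} shows that
$\btau_0[\bx]=O(\ep_N\gamma_N)$.

Finally, $\bH(m)\to\bm O$ as $m\to\infty$, because $\sum_mv_m<\infty$. So
$\sum_{k\ge0}\bD(k-m)=\bG^m\bH(0)$, and Lemma~\ref{lem:basic}(d) gives
$\sum_{k\ge0}\btau_k[\bx]\be=\ep[\bx]+O(\ep_N\gamma_N)$. Summing \eqref{eq:pre}
over all states yields $t_N=1+\ep[\bx]+O(\ep_N\gamma_{N-1})$.
\end{proof}

\begin{proof}[Proof of parts (i) and (ii)]
The bound on $\btau_k$ follows from $\|\bq_m\|\le Q_m$ and
Lemma~\ref{lem:basic}(c). Let $\by=\bx-\bpi$. Summing Lemma~\ref{lem:key} over $k$
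and using \eqref{eq:qy} gives $\|\by\|\le C\ep_N$. Thus $|\ep[\by]|\le C\ep_N^2$,
and
\begin{equation}\label{eq:R}
R_N(k)\le\|\btau_k[\by]\|/p_k+C\ep_N(\ep_N+\gamma_{N-1}).
\end{equation}
For $k\le N$ we have $\sum_{m>N}w_{k-m}\le C\gamma_{N-k}$. Part (ii) now follows
from $Q_m\le a_N+b_N$, the second bound in \eqref{eq:qy},
Lemma~\ref{lem:basic}(b) and \eqref{eq:R}.

For arbitrary $k$, write $\by=\by'+\by''$, where $\by'$ is supported on levels
$\le k$ and $\by''$ on levels $>k$. Then $\|\bq_m[\by']\|\le E_N(k)Q_m$, so
\[
\|\btau_k[\by']\|\le CE_N(k)\lambda_N(k)p_k.
\]
For $\ell>k$, Lemma~\ref{lem:basic}(a) gives $\|\by_\ell\|\le C(1+E_N(k))p_k$; for
$k=0$ this is trivial. Therefore
\[
\|\btau_k[\by'']\|\le C\sum_{\ell>k}\sum_{s>N}\|\by_\ell\|a_{s-1}
\gamma_{\ell+s-k-1}\le C(1+E_N(k))\,\ep_N\gamma_N\,p_k.
\]
Substituting both bounds into \eqref{eq:R}, we obtain
\begin{equation}\label{eq:R2}
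R_N(k)\le C\{\Lambda_N(k)E_N(k)+\ep_N(\ep_N+\gamma_{N-1})\}.
\end{equation}
Since $\|\by_j\|/p_j\le\ep_N+C\lambda_N(j)+R_N(j)$, taking the maximum over
$j\le k$ gives $E_N(k)\le C_1\Lambda_N(k)(1+E_N(k))$ for some constant $C_1$. If
$\Lambda_N(k)\le1/(2C_1)$, then $E_N(k)\le2C_1\Lambda_N(k)$. Together with
\eqref{eq:R2}, this proves (i).
\end{proof}

The matrices $\bD(m)$ can have entries of both signs, so part (iii) requires us
to exclude cancellation in $\btau_k$. Define the column vector $\bm\xi$ by
$\xi_j=\PP_j(S_t\ne0\text{ for all }t\ge1)$. By the last-exit decomposition,
$(\bH(m)\bm\xi)_i$ is the probability of ever visiting level $m$. The MAdP tends
to $-\infty$ and descends one level at a time, so this probability equals
$\PP_i(\max_tS_t\ge m)$. Hence $\bm\xi\ne\bm0$, and
\begin{equation}\label{eq:pos}
(\bD(m)\bm\xi)_i=\PP_i\big(\max\nolimits_tS_t=m\big)\ge0,\qquad m\in\mathbb Z.
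\end{equation}

\begin{LEM}\label{lem:comp}
Suppose that $v_m>0$ for all $m\ge0$. Then there are $c_1>0$ and $L_0\ge1$ such
that $\bpi_k\ge c_1p_k\be^\top$ for all $k\ge0$ and, for all $m\ge L_0$,
\[
\bg\bV(m)\ge c_1\max\{v_m,v_{m-L_0}\}\be^\top,\qquad \bD(m)\bm\xi\ge c_1v_m\be.
\]
\end{LEM}

\begin{proof}
As $\bA$ is irreducible, the MAdP can reach arbitrarily high levels from every
phase. Fix $j_0$ with $g_{j_0}>0$. Since $\bG^n\to\be\bg$, the MAdP can then
descend to $(m,j_0)$ for any given $m\in\mathbb Z$. Appending a path from phase
$j_0$ to phase $j$ shows that it can reach every state.

For each $i,j$, fix a path from $(0,i)$ to $(0,j)$. Choose $L_0$ and $c_0>0$ so
that all these paths stay in $(-L_0,L_0)$ and have probability at least $c_0$. For
$m\ge L_0$ and all phases $i,j,j'$, appending or prepending such a path gives
\[
\pi_{m,j'}\ge c_0\pi_{m,j},\qquad V(m)_{ij'}\ge c_0V(m)_{ij},\qquad
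(\bD(m)\bm\xi)_i\ge c_0(\bD(m)\bm\xi)_j,
\]
where the last inequality uses \eqref{eq:pos}. The first inequality, with the
positivity of $\bpi$ on the finitely many remaining levels, proves the claim on
$\bpi_k$.

If $\bg\bV(L_0)\be=0$, then Lemma~\ref{lem:basic}(a) and \eqref{eq:HV} give
$\bg\bH(L_0)\be=0$, which is impossible. By the second inequality, all entries of
$\bg\bV(L_0)$ are therefore positive. The strong Markov property at the first
visit to $(L_0,i)$ gives $\bg\bV(m)\be\ge c\,(\bV(m-L_0)\be)_i$ for each $i$.
Hence $\bg\bV(m)\be\ge cv_{m-L_0}\ge cv_m/h$, and the second inequality turns this
into the entrywise bound. Finally, $\bg\bD(m)=\bg\bV(m)$ by \eqref{eq:DV}. The
third inequality then gives
$\bD(m)\bm\xi\ge c_0(\bg\bV(m)\bm\xi)\be\ge cv_m\be$.
\end{proof}

\begin{proof}[Proof of part (iii)]
Suppose first that $v_L=0$ for some $L\ge1$. Then $\bH(m)=\bm O$ for $m\ge L$, by
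Lemma~\ref{lem:basic}(a) and \eqref{eq:HV}. So neither the MAdP nor its truncation
can climb $L$ levels. Excursions of the truncated chain start at a level $\le N$.
Hence $\bx_k=\bm0$ and $E_N(k)\ge1$ for $k\ge N+L$.

Otherwise Lemma~\ref{lem:comp} applies. Put $L=L_0+2$, fix $k\ge N+L$, and write
$E=E_N(k)$. We may assume that $E\le c_1/2$, since otherwise there is nothing to
prove. By (ii) at level $0$, we have $\ep_N\le2E_N(0)\le2E$ for large $N$.
Lemma~\ref{lem:key} then gives $\|\btau_j[\bx]\|\le CEp_j$ for $j\le k$. Moreover
$\bx_\ell\ge(c_1/2)p_\ell\be^\top$ for $\ell\le k$, and so
$\bq_m[\bx]\be\ge(c_1/2)Q_m$ for $N<m\le k$. Every term of
$\btau_j[\bx]\bm\xi$ is nonnegative by \eqref{eq:pos}. Keeping those with
$m\le j-L_0$, we obtain
\begin{equation}\label{eq:low}
\sum_{m=N+1}^{j-L_0}Q_mv_{j-m}\le C\btau_j[\bx]\bm\xi\le CEp_j,\qquad j\le k.
\end{equation}
To handle the other terms of $\lambda_N(j)$, we use
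\begin{equation}\label{eq:Qmono}
Q_{m'}\le CQ_m,\qquad m'\ge m\ge N+2.
\end{equation}
Indeed, the terms of $Q_{m'}$ with $s<m$ satisfy $p_{m'-s}\le hp_{m-s}$, those
with $s\ge m$ sum to at most $a_{m-2}\le Q_m/p_1$, and $b_{m'-1}\le b_{m-1}$.

Let $N+L\le j\le k$. By \eqref{eq:Qmono},
$\sum_{m>j-L_0}Q_mw_{j-m}\le CQ_{j-L_0}$, which is a constant multiple of the last
term of the sum in \eqref{eq:low}. Hence $\lambda_N(j)\le CE$. For $j<N+L$, we use
$Q_{N+1}=p_0b_N$, $Q_{N+2}\ge p_1a_N$ and $v_{L-1},v_{L-2}>0$ to get
\[
\lambda_N(j)\le C(a_N+b_N)/p_{N+L}\le C\lambda_N(N+L)\le CE.
\]
Altogether $\Lambda_N(k)\le CE$.
\end{proof}

\section{Proof of Theorem~\ref{th:cramer}}\label{app:B}

Assumptions~\ref{as:basic}, \ref{as:aper} and \ref{as:light} are in force. The
following decay property is essentially known (see \cite{Kim}). We derive it in
the form needed below.

\begin{LEM}\label{lem:decay}
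In the Cram\'er case, $\theta^k\bpi_k$ converges to a positive vector $\bm\phi$.
Otherwise $p_k^{1/k}\to1/r$.
\end{LEM}

\begin{proof}
For $z>0$ we have $\sum_mz^m\bH(m)=\sum_{t\ge0}\hA(z)^t$. Since
$\bm F(n;k)\le\bH(k-n)$, the vector $\widehat\bpi(z)$ is finite whenever $1<z<r$
and $\chi(z)<1$. Also $p_k\ge cr^{-k}f(k)$, by Lemma~\ref{lem:basic}(b) and
\eqref{eq:orders}. This proves the second claim.

In the Cram\'er case, the balance equations give
\[
\widehat\bpi(z)=\bm\nu(z)(\bI-\hA(z))^{-1},\qquad
\bm\nu(z):=\bpi_0\hB(z)-\bpi_1\bA_{-1},\qquad 1<|z|<\theta.
\]
The MAdP has period one, because $(\bG^n)_{jj}>0$ for all large $n$ if $g_j>0$.
For period one, \cite[Lemma 3.1]{Kim} states that there is $\rho\in(\theta,r)$
such that $\theta$ is the only zero of $\det(\bI-\hA(z))$ in $1<|z|\le\rho$, and
that this zero is simple. Near $\theta$, the principal part of $(\bI-\hA(z))^{-1}$
is $\bu\bmu/\{\chi'(\theta)(\theta-z)\}$. The residue theorem gives, for $k\ge1$,
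\begin{equation}\label{eq:res}
\bpi_k=\theta^{-k}\bm\phi+\bm\Gamma_k,\quad
\bm\phi=\frac{\bm\nu(\theta)\bu}{\kappa}\bmu,\quad
\bm\Gamma_k=\frac1{2\pi\mathrm i}\oint_{|z|=\rho}
\bm\nu(z)(\bI-\hA(z))^{-1}\frac{dz}{z^{k+1}}.
\end{equation}
As $\bm\Gamma_k=O(\rho^{-k})$, the vector $\bm\phi$ is a nonnegative multiple of
$\bmu$. If it were zero, then $v_m=O(\rho^{-m})$ by Lemma~\ref{lem:basic}(b). Then
\eqref{eq:HV} would make $\sum_m\theta^m\bH(m)=\sum_t\hA(\theta)^t$ finite,
contradicting $\chi(\theta)=1$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{th:cramer}]
\emph{Step 1: the perturbed pole.} Put
\[
\bm D_N(z)=\hA(z)-\hA^{(N)}(z)=z^N\sum_{j\ge1}(z^j-1)\bA_{N+j}.
\]
For fixed $\rho'\in(\rho,r)$, \eqref{eq:orders} gives
$\|\bA_{N+j}\|+\|\bB_{N+j}\|\le C\ep_N(\rho')^{-j}$. So, uniformly over
$1\le|z|\le\rho$,
\begin{equation}\label{eq:DN}
\bm D_N(z),\quad z\bm D_N'(z)-N\bm D_N(z),\quad \hB(z)-\hB^{(N)}(z)
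\quad\text{are all }O(|z|^N\ep_N).
\end{equation}
Note that $\theta^N\ep_N\asymp\eta_N$ and that $\rho^N\ep_N\to0$ geometrically.

Fix $\rho_0\in(1,\theta)$. By Rouch\'e's theorem, for large $N$ the function
$\det(\bI-\hA^{(N)}(z))$ has exactly one zero in $\rho_0\le|z|\le\rho$, and this
zero is simple. We have $\chi_N\le\chi$ on $[1,r)$, and
$\chi_N(z)\to\chi(z)>1$ for $z\in(\theta,\rho]$. Hence this zero is a root
$\theta_N\ge\theta$ of $\chi_N=1$, and $\theta_N\to\theta$. By convexity it is the
only root in $(1,\infty)$.

The derivation of \eqref{eq:res} now applies to $\bx$ and gives
$\bx_k=\theta_N^{-k}\bm\phi_N+\bm\Gamma_k^{(N)}$. Here $\bm\nu_N$, $\bmu_N$,
$\bu_N$, $\kappa_N$, $\bm\phi_N$ and $\bm\Gamma_k^{(N)}$ are defined as before,
from $\bP^{(N)}$, $\bx$ and $\theta_N$. The inverses are uniformly bounded on
$|z|=\rho$, and $\|\bx-\bpi\|\le C\ep_N$ by Appendix~\ref{app:A}. Therefore
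\begin{equation}\label{eq:Gam}
\bm\Gamma_k^{(N)}-\bm\Gamma_k=O(\rho^{N-k}\ep_N).
\end{equation}

\emph{Step 2: the shift of the pole.} From
$\bmu\hA^{(N)}(\theta_N)\bu_N=\bmu\bu_N=\bmu\hA(\theta)\bu_N$ we get
\[
\bmu\{\hA^{(N)}(\theta_N)-\hA^{(N)}(\theta)\}\bu_N=\bmu\bm D_N(\theta)\bu_N.
\]
By the mean value theorem in $\log z$, the left side is
$\delta_N(\kappa+o(1))$. Thus $\delta_N=O(\eta_N)$. The first two derivatives of
$\hA^{(N)}$ are bounded on $[\theta,\rho]$ uniformly in $N$. It follows that
$\hA^{(N)}(\theta_N)=\hA(\theta)+O(\eta_N)$. The Perron eigenvalue being simple,
$\bmu_N=\bmu+O(\eta_N)$ and $\bu_N=\bu+O(\eta_N)$.

By \eqref{eq:DN}, the left side above is therefore
$\delta_N(\kappa+O(N\eta_N))$. Since $\bm D_N(\theta)\ge\bm O$ and $\bu>\bm0$, the
right side is $(1+O(\eta_N))\bmu\bm D_N(\theta)\bu$. This proves
\eqref{eq:delta}. If $\bm c_A\ne\bm0$, then
$\bm D_N(\theta)\ge(\theta-1)\theta^N\ol\bA_N$ and \eqref{eq:orders} give
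$\delta_N\ge c\eta_N$.

\emph{Step 3: the residue.} Using \eqref{eq:DN}, \eqref{eq:delta} and
$N^2\eta_N\to0$, we find
\begin{align*}
\kappa_N&=\theta_N\bmu_N(\hA^{(N)})'(\theta_N)\bu_N
=\kappa-\theta\bmu\bm D_N'(\theta)\bu+O(\eta_N)\\
&=\kappa(1-N\delta_N)+O(\eta_N)=\kappa e^{-N\delta_N}(1+O(\eta_N)).
\end{align*}
Also $\bm\nu_N(\theta_N)=\bm\nu(\theta)+O(\eta_N)$. Hence
\begin{equation}\label{eq:phi}
\theta_N^{-k}\bm\phi_N=\theta^{-k}e^{-(k-N)\delta_N}\{\bm\phi+O(\eta_N)\}.
\end{equation}

\emph{Step 4: conclusion.} Let $k=N+j$ with $j\ge0$. By \eqref{eq:res},
\eqref{eq:Gam} and \eqref{eq:phi},
\begin{align*}
\theta^k(e^{j\delta_N}\bx_k-\bpi_k)
&=O(\eta_N)+\theta^ke^{j\delta_N}(\bm\Gamma_k^{(N)}-\bm\Gamma_k)
+\theta^k(e^{j\delta_N}-1)\bm\Gamma_k\\
&=O\big(\eta_N+(\eta_N+j\delta_N)(\theta_N/\rho)^j\big)=O(\eta_N),
\end{align*}
because $\theta_N/\rho$ is bounded away from one. Lemma~\ref{lem:decay} gives
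$\pi_{k,i}\asymp\theta^{-k}$ for all states, so \eqref{eq:all} holds for $k\ge N$.
Finally, Theorem~\ref{th:main}(ii) gives $\Lambda_N(N)=O(\eta_N)$. Then part (i)
gives $E_N(N)=O(\eta_N)$, which proves \eqref{eq:all} for $k\le N$.
\end{proof}

\section{Proof of Corollary~\ref{cor:horizon}(b) and (c)}\label{app:C}

By \eqref{eq:orders}, $r^na_n\asymp(n+1)^{-\beta}$ and
$r^nb_n=O((n+1)^{-\beta})$. In particular $\{\bA_n\}$ has unbounded support, so
Lemma~\ref{lem:comp} applies and we may take $L=L_0+2$. Write
$\tilde v_k=r^kv_k$ and $\tilde p_k=r^kp_k$. Lemma~\ref{lem:basic}(b),
$\bpi_k=\bpi_0\bm W(k)$ and \eqref{eq:F} give
\begin{equation}\label{eq:pv}
c\,\tilde v_{k-1}\le\tilde p_k\le C\sum_{s=1}^ks^{-\beta}\tilde v_{k-s},
\qquad k\ge1.
\end{equation}
Let $\bm\Phi_s=\sum_{n\ge s}\bA_n\bG^{n-s}$ for $s\ge0$, so that
$\|\bm\Phi_s\|=a_{s-1}$. Conditioning on the first step and using \eqref{eq:F}, we
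obtain $\bV(m)=1_{\{m=0\}}\bI+\sum_{s=0}^m\bm\Phi_s\bV(m-s)$. As $\bV(0)$ is
finite, $\bm\Phi_0$ has spectral radius below one, and so
\begin{equation}\label{eq:ren}
\bV(k)=\sum_{t\ge0}\bm\Phi^{*t}(k),\qquad
k\bV(k)=\sum_{i+s+j=k}\bV(i)\,s\bm\Phi_s\bV(j).
\end{equation}
Here $*$ denotes convolution. The second identity comes from differentiating the
generating function, a familiar device in renewal theory.

\begin{proof}[Proof of (c)]
We use the standard one-big-jump bound. With
$\bm\Psi=\sum_sr^s\bm\Phi_s$, the sum
$\sum_t\bm\Psi^t=\sum_kr^k\bV(k)\le\sum_t\hA(r)^t$ is finite. So
$\|\bm\Psi^t\|\le C\varrho^t$ for some $\varrho\in(0,1)$. Among $t$ indices with
sum $k\ge1$, one is at least $k/t$. Hence
$r^k\|\bm\Phi^{*t}(k)\|\le Ct\varrho^{t-1}(k/t)^{-\beta}$. Summing over $t$ gives
$\tilde v_k=O(k^{-\beta})$, and then $\tilde p_k=O(k^{-\beta})$ by \eqref{eq:pv}.
Consequently $\lambda_N(N+2)\ge p_1a_N/p_{N+2}\ge c$, and
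Theorem~\ref{th:main}(iii) applies.
\end{proof}

\begin{proof}[Proof of (b)]
Let $\psi(k)=1/\sum_{j=1}^{k+1}j^{1-\beta}$. It is of order $1$, $1/\log(k+2)$ or
$(k+1)^{\beta-2}$ according as $\beta>2$, $\beta=2$ or $\beta<2$. We first show
that
\begin{equation}\label{eq:local}
\tilde v_k\asymp\tilde p_k\asymp\psi(k).
\end{equation}
In this proof, $\bu>\bm0$ is a vector with $\hA(r)\bu=\bu$. The process
$r^{S_t}u_{J_t}$ is a martingale, so level $m$ is hit with probability
$O(r^{-m})$. Hence $\tilde v_m$ is bounded. Conditioning on the last step gives
$\bV(m)=1_{\{m=0\}}\bI+\sum_{i=0}^{m+1}\bV(i)\bA_{m-i}$ for $m\ge0$. Multiply this
by $r^m\bg$ on the left and $\bu$ on the right, and sum over $0\le m\le n$. As
$\bV(0)\bA_{-1}=\bG$, the result is
\[
\sum_{i=0}^nr^i\bg\bV(i)\sum_{j>n-i}r^j\bA_j\bu
=(1-r^{-1})\bg\bu+r^n\bg\bV(n+1)\bA_{-1}\bu\asymp1.
\]
Summation by parts gives $\|\sum_{j>n}r^j\bA_j\|\asymp(n+1)^{1-\beta}$. Applying
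Lemma~\ref{lem:comp} to the terms with $i\ge L_0$, the others being bounded, we
deduce that
\begin{equation}\label{eq:star}
\sum_{i=0}^n\tilde v_i(n-i+1)^{1-\beta}\asymp1,\qquad n\ge0.
\end{equation}

Following Erickson's argument for renewal functions \cite{Eri}, we sum
\eqref{eq:star} over $n\le k$ to get $\sum_{i\le k}\tilde v_i/\psi(k-i)\asymp k+1$.
Since $\psi$ is decreasing, this relation at $k$ and at $2k$ yields
$U_k:=\sum_{i\le k}\tilde v_i\asymp(k+1)\psi(k)$.

The second identity in \eqref{eq:ren}, with \eqref{eq:star}, gives
$k\tilde v_k\le CU_k$. For the converse, choose $n_0$ such that
$\bG^n\ge\be\bg/2$ for $n>n_0$. Then $\bm\Phi_s\ge\ol\bA_{s+n_0}\be\bg/2$. Also
$\bg\bV(j)\be\ge cv_j$ for all $j\ge0$, by Lemmas~\ref{lem:comp} and
\ref{lem:basic}(a). Thus
\[
\bg\bV(i)\bm\Phi_s\bV(j)\be\ge c\,v_{i-L_0}\,a_{s+n_0}\,v_j,\qquad i\ge L_0.
\]
Now \eqref{eq:ren} and \eqref{eq:star} give $k\tilde v_k\ge cU_{k-L_0-1}$ for
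$k>L_0$. Hence $\tilde v_k\asymp\psi(k)$. Splitting the sum in \eqref{eq:pv} at
$s=k/2$ completes the proof of \eqref{eq:local}.

Let $k=N+j$ with $j\ge2$. By \eqref{eq:Qmono}, the terms of $\lambda_N(k)$ with
$m>k$ sum to at most a constant times the term with $m=k$. Using \eqref{eq:local}
and $(\psi*\psi)(n)\asymp(n+1)\psi(n)^2$, we obtain, for large $N$,
\[
\lambda_N(k)\asymp\frac1{\psi(k)}\sum_{s=N+1}^ks^{-\beta}(k-s+1)\psi(k-s)^2
\asymp\begin{cases}N^{-\beta}j^2\psi(j)^2/\psi(N),&2\le j\le N,\\
N^{1-\beta}j\,\psi(j),&j\ge N.\end{cases}
\]
In the first case $s\asymp N$ throughout. In the second, the terms with
$s\le3k/4$ give the stated order, and the others contribute
$O(k^{2-\beta}\psi(k))$, which is no larger.

The function $(j+1)\psi(j)$ is nondecreasing. For $k<N+2$ we have
$\lambda_N(k)\le Ca_N/p_{N+2}\le C\lambda_N(N+2)$. Therefore $\Lambda_N(k_N)\to0$
if and only if the right side of the last display tends to zero at $j=k_N-N$.
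Inserting the three orders of $\psi$ gives the three conditions in (b), and
Corollary~\ref{cor:iff} completes the proof.
\end{proof}

\begin{thebibliography}{99}

\bibitem{Asm} S. Asmussen, \emph{Applied Probability and Queues}, 2nd ed.,
Springer, 2003.

\bibitem{AP} S. Asmussen and M. Pihlsg{\aa}rd, Performance analysis with truncated
heavy-tailed distributions, \emph{Methodol. Comput. Appl. Probab.} 7 (2005),
439--457.

\bibitem{Eri} K. B. Erickson, The strong law of large numbers when the mean is
undefined, \emph{Trans. Amer. Math. Soc.} 185 (1973), 371--381.

\bibitem{GS} M. Gyllenberg and D. S. Silvestrov, \emph{Quasi-Stationary Phenomena
in Nonlinearly Perturbed Stochastic Systems}, De Gruyter, 2008.

\bibitem{JZ} A. J. E. M. Janssen and B. Zwart, Infinite-horizon Fuk--Nagaev
inequalities, \emph{J. Appl. Probab.} 62 (2025), 1076--1088.

\bibitem{Kim} T. Kimura, K. Daikoku, H. Masuyama and Y. Takahashi, Light-tailed
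asymptotics of stationary tail probability vectors of Markov chains of M/G/1 type,
\emph{Stoch. Models} 26 (2010), 505--548. Numbering follows the revised version,
arXiv:1110.4457.

\bibitem{King} J. F. C. Kingman, A convexity property of positive matrices,
\emph{Quart. J. Math.} 12 (1961), 283--284.

\bibitem{Neuts} M. F. Neuts, \emph{Structured Stochastic Matrices of M/G/1 Type
and Their Applications}, Marcel Dekker, 1989.

\bibitem{OC} C. A. O'Cinneide, Entrywise perturbation theory and error analysis
for Markov chains, \emph{Numer. Math.} 65 (1993), 109--120.

\bibitem{OM1} K. Ouchi and H. Masuyama, Level-wise subgeometric convergence of the
level-increment truncation approximation of M/G/1-type Markov chains,
\emph{J. Oper. Res. Soc. Japan} 65 (2022), no.~4. Numbering follows
arXiv:2208.06134.

\bibitem{OM2} K. Ouchi and H. Masuyama, A geometric convergence formula for the
level-increment-truncation approximation of M/G/1-type Markov chains,
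arXiv:2209.00310, 2022.

\bibitem{OM3} K. Ouchi and H. Masuyama, A subgeometric convergence formula for
total-variation error of the level-increment truncation approximation of
M/G/1-type Markov chains, \emph{J. Oper. Res. Soc. Japan} 66 (2023), 243--256.

\bibitem{Ram} V. Ramaswami, A stable recursion for the steady state vector in
Markov chains of M/G/1 type, \emph{Stoch. Models} 4 (1988), 183--188.

\bibitem{TVW} E. Thiede, B. Van Koten and J. Weare, Sharp entrywise perturbation
bounds for Markov chains, \emph{SIAM J. Matrix Anal. Appl.} 36 (2015), 917--941.

\end{thebibliography}
\end{document}
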